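# Strong Convergence with Optimal Fluctuation Bounds for Bilevel Problems with Split Fixed Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a continuous strongly convex function over the common fixed points of finitely many demiclosed demimetric mappings, subject to a split minimization constraint. For a smooth objective, Yimer, Kumam and Gebrie gave a strongly convergent method. We show that their iterates can oscillate arbitrarily often. We then give a strongly convergent method that stores $O(\log n)$ vectors and makes only $O(\varepsilon^{-2})$ jumps of size $\varepsilon$, with a constant determined by the modulus of convexity and the initial gap. When the upper level is a variational inequality with a $\sigma$-strongly monotone, $L$-Lipschitz operator, a method storing $n$ half-spaces makes $O(\varepsilon^{-p})$ jumps, where $p=\pi/\arcsin(\sigma/L)$. For a nonexpansive lower level, the explicit viscosity iteration with weights $(n+1)^{-r}$, $0<r<1$, obeys bounds of the same orders. In infinite dimension, no deterministic method that converges on the whole demimetric class has a smaller exponent.

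**Keywords:** bilevel problem; demimetric mapping; proximal method; variational inequality; fluctuation bound

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and consider the *bilevel optimization problem*

$$\min h(x)\quad\text{s.t.}\quad x\in\Omega:=\Big\{x\in\bigcap_{i=1}^N\operatorname{Fix}U_i:\ Ax\in\bigcap_{j=1}^M\arg\min g_j\Big\}.\tag{1}$$

Here $A:H_1\to H_2$ is bounded and linear, $h$ is strongly convex, the $g_j$ are convex, and the $U_i$ are demimetric. A mapping $U$ with a fixed point is *$\omega$-demimetric*, $\omega<1$, if

$$\langle x-y,x-Ux\rangle\ge\frac{1-\omega}{2}\|x-Ux\|^2\qquad\forall x\in H_1,\ y\in\operatorname{Fix}U.\tag{2}$$

Replacing $\nabla h$ by a strongly monotone operator $F$ gives the *bilevel variational inequality*

$$\text{find }\bar x\in\Omega\text{ such that }\langle F\bar x,y-\bar x\rangle\ge0\quad\forall y\in\Omega.\tag{3}$$

Yimer, Kumam and Gebrie [1, Theorem 1] proved that an inertial proximal gradient method converges strongly to the solution of (1) when $\nabla h$ is Lipschitz and the $U_i$ are demiclosed. They also treated (3) in [1, Section 4.1]. Their method descends from the viscosity and hybrid steepest descent methods [2,3]. Related strong convergence theorems appear in [4,5].

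These theorems give no quantitative information about the iterates. Known rates concern function values and residuals [6,7], or require a growth condition on the lower level [8,9]. In fact, no uniform rate for $\|x_n-\bar x\|$ exists on this class (Theorem 3(iii) below).

One can still ask how often the sequence moves. For $x=\{x_n\}$ and $J\ge1$, put

$$W_J(x)=\sup\Big(\sum_{k=1}^J\|x_{m_k}-x_{n_k}\|^2\Big)^{1/2},$$

where the supremum is over all indices

$$n_1<m_1\le n_2<m_2\le\dots\le n_J<m_J.\tag{4}$$

The number of *$\varepsilon$-fluctuations*, $\mathcal N_\varepsilon(x)$, is the supremum of those $J$ for which some indices (4) satisfy $\|x_{m_k}-x_{n_k}\|\ge\varepsilon$ for every $k$. A sequence converges strongly exactly when $\mathcal N_\varepsilon(x)<\infty$ for all $\varepsilon>0$. An explicit bound on $\mathcal N_\varepsilon$ is therefore a quantitative form of strong convergence.

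Such bounds are classical for ergodic averages [10,11]. For viscosity and hybrid steepest descent methods with nonexpansive mappings, the general quantitative results that we know are rates of metastability [12,13]. These are weaker than fluctuation bounds [14].

In two situations a bound of order $\varepsilon^{-2}$ follows at once from a Pythagorean inequality, and we do not claim it as new. One is exact minimization of $h$ over decreasing sets, as in the shrinking projection method [15]. The other is Browder's path with a fixed anchor [16]. That argument is unavailable when $F$ is not a gradient. The closest result there is Feischl's quasi-orthogonality estimate [17], which concerns linear problems on nested subspaces.

In this paper we prove the following.

1. Under weaker assumptions on the data than those of [1], problem (1) is solved by a strongly convergent method with $\mathcal N_\varepsilon\le96\Delta/(\sigma\varepsilon^2)$. Here $\sigma$ is the modulus of convexity and $\Delta$ is the initial gap. The method stores $O(\log n)$ vectors and does not use $\|A\|$ (Theorem 1).
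2. If $F$ is $\sigma$-strongly monotone and $L$-Lipschitz, problem (3) is solved with $\mathcal N_\varepsilon=O(\varepsilon^{-\pi/\arcsin(\sigma/L)})$ by a method that stores $n$ half-spaces (Theorem 2).
3. In infinite dimension, both exponents are optimal among deterministic methods that converge on the whole class (Theorem 3).
4. If the $U_i$ are nonexpansive, the iteration of [1] attains the same orders when its relaxation and step parameters are constant, $\alpha_n=(n+1)^{-r}$ with $0<r<1$, and its inertial term is $O(n^{-2})$ (Theorem 4).

For general demimetric mappings a change of algorithm is necessary: Section 5 shows that the method of [1] has no uniform fluctuation bound, even on the real line.

## 2. Preliminary

We use standard facts from [18]. For a proper, convex, lower semicontinuous $g$ and $\lambda>0$, the mappings $\operatorname{prox}_{\lambda g}$ and $I-\operatorname{prox}_{\lambda g}$ are firmly nonexpansive, and $\operatorname{Fix}\operatorname{prox}_{\lambda g}=\arg\min g$. A continuous convex function has locally bounded subgradients. The fixed point set of a demimetric mapping is closed and convex, since by (2) it is an intersection of half-spaces. A mapping $U$ is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$.

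Let $F$ be $\sigma$-strongly monotone and $L$-Lipschitz, and let $0<\gamma<2\sigma/L^2$. Then $I-\gamma F$ is a contraction with constant

$$\mu=\sqrt{1-\gamma(2\sigma-\gamma L^2)}.$$

Hence $F$ has a unique zero, denoted by $x^\circ$. The variational inequality for $F$ on a nonempty closed convex set $C$ has a unique solution, which is the fixed point of $P_C(I-\gamma F)$.

Each $W_J$ is a seminorm on sequences, and $W_J\le W_{J+1}$.

**Lemma 1.** *Let $0<s\le1$, and suppose that $W_J(x)\le DJ^{(1-s)/2}$ for all $J$. Then:*

*(i) $\mathcal N_\varepsilon(x)\le(D/\varepsilon)^{2/s}$, and $\{x_n\}$ converges strongly.*

*(ii) For $p>2/s$ and any indices (4), $\sum_k\|x_{m_k}-x_{n_k}\|^p\le D^p\sum_{k\ge1}k^{-ps/2}$.*

*(iii) Let $f:\mathbb N\to\mathbb N$ satisfy $f(n)\ge n$, and let $J=\lfloor(D/\varepsilon)^{2/s}\rfloor$. There is $n\le f^{J}(1)$ such that $\|x_k-x_l\|<\varepsilon$ for all $k,l\in[n,f(n)]$.*

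**Proof.** If there are $J$ fluctuations, then $J\varepsilon^2\le D^2J^{1-s}$. This gives the bound in (i), so the sequence is Cauchy. The same estimate shows that the $k$-th largest increment is at most $Dk^{-s/2}$, which gives (ii). For (iii), the $J+1$ intervals $[f^k(1),f^{k+1}(1)]$, $0\le k\le J$, cannot all contain a fluctuation. □

Part (iii) is a rate of metastability. The next lemma is a form of Chung's lemma [19].

**Lemma 2.** *Let $0<r<1$, $b>r$, $0<c\le1$, $B\ge0$ and $\alpha_n=(n+1)^{-r}$. If $u_n\ge0$ and $u_{n+1}\le(1-c\alpha_n)u_n+Bn^{-b}$, then $u_n\le C(u_1+B)n^{r-b}$, where $C$ depends only on $r,b,c$.*

**Proof.** Choose $n_0$ such that $(b-r)/n\le c\alpha_n/2$ for $n\ge n_0$, and put
$$P=\max\{4B/c,\ n_0^{b-r}(u_1+n_0B)\}.$$
The bound $u_n\le Pn^{r-b}$ holds for $n\le n_0$. It then propagates, because $Bn^{-b}\le\frac12Pc\alpha_nn^{r-b}$ and, for $n\ge n_0$, $(1-c\alpha_n/2)n^{r-b}\le(n+1)^{r-b}$. □

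## 3. Main Results

**Assumption 1.** The set $\Omega$ is nonempty, and:

- **A1.** $A$ is a bounded linear operator.
- **A2.** Each $U_i$ is $\omega_i$-demimetric and demiclosed.
- **A3.** Each $g_j$ is proper, convex and lower semicontinuous.

Fix $\lambda>0$ and $0<\beta\le\min_i(1-\omega_i)$, and write $R_j=I-\operatorname{prox}_{\lambda g_j}$. We measure the lower-level residual by

$$\Phi(x)=\sum_{i=1}^N\|x-U_ix\|^2+\sum_{j=1}^M\|R_jAx\|^2.$$

One evaluation of each $U_i$ and each proximal mapping at $x$ determines

$$d(x)=\sum_i(x-U_ix)+A^*\sum_jR_jAx,\qquad b(x)=\frac\beta2\sum_i\|x-U_ix\|^2+\sum_j\|R_jAx\|^2,$$

and hence the set

$$K(x)=\{y\in H_1:\langle d(x),x-y\rangle\ge b(x)\}.$$

**Lemma 3.** *Let Assumption 1 hold, and put $c_A=\sqrt{N+M\|A\|^2}/\min\{\beta/2,1\}$.*

*(i) $\Omega\subset K(x)$ for every $x$.*

*(ii) If $y\in K(x)$, then $\Phi(x)\le c_A^2\|y-x\|^2$.*

*(iii) If $x_{n+1}\in K(x_n)$ for all $n$ and $x_n\to x_\infty$, then $x_\infty\in\Omega$.*

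**Proof.** Let $y\in\Omega$. Since $R_j$ is firmly nonexpansive and $R_jAy=0$, we have $\langle R_jAx,Ax-Ay\rangle\ge\|R_jAx\|^2$. Adding these inequalities to (2) gives (i).

For (ii), the Cauchy–Schwarz inequality gives
$$\min\{\beta/2,1\}\Phi(x)\le b(x)\le\|d(x)\|\|x-y\|\le\sqrt{(N+M\|A\|^2)\Phi(x)}\,\|x-y\|.$$

In (iii), part (ii) gives $\Phi(x_n)\to0$. The conclusion follows from the demiclosedness of $U_i$ and the continuity of $R_jA$. □

### 3.1. The Bilevel Optimization Problem

**Assumption 2.** The function $h:H_1\to\mathbb R$ is continuous, and $h-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma>0$.

This is weaker than the assumption on $h$ in [1], since $h$ need not be differentiable. Problem (1) has a unique solution $\bar x$.

The algorithm maintains quadratic functions that lie below $h$ on $\Omega$. Their aggregation follows Haugazeau's outer approximation method, as developed in [20,21], and the quadratic averaging of [22]. We add a rule that decides which old quadratics to retain. The rule is in the spirit of the exponential histograms of [23], with time measured by the progress of the lower bound.

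---

**Algorithm 1:** Proximal gradient method with dyadic memory.

**Initialization:** Choose $x_0\in H_1$ and $\xi_0\in\partial h(x_0)$. Set
$$x_1=x_0-\xi_0/\sigma,\qquad v_1=h(x_0)-\|\xi_0\|^2/(2\sigma),\qquad n=1.$$

**Step 1.** Put
$$Q_n(y)=v_n+\frac\sigma2\|y-x_n\|^2,\qquad\tau_n=\Big(2-\frac1n\Big)(v_n-v_1).$$

**Step 2.** For $j\in\mathbb Z$, let $k_j(n)$ be the smallest $k\ge1$ with $\lfloor2^{-j}\tau_k\rfloor=\lfloor2^{-j}\tau_n\rfloor$. Put
$$I_n=\{n\}\cup\{k_j(n):j\in\mathbb Z\}.$$

**Step 3.** Choose $\xi_n\in\partial h(x_n)$ and put
$$\ell_n(y)=h(x_n)+\langle\xi_n,y-x_n\rangle+\frac\sigma2\|y-x_n\|^2.$$

**Step 4.** Let $x_{n+1}$ be the minimizer, and $v_{n+1}$ the minimum value, of
$$G_n=\max\Big\{\ell_n,\ \max_{k\in I_n}Q_k\Big\}\quad\text{over }K(x_n).$$

**Step 5.** Set $n:=n+1$ and go to Step 1.

---

**Remark 1.** All functions in Step 4 have the same quadratic part. That step is therefore a quadratic program with $|I_n|+2$ linear constraints. An iteration uses the same lower-level evaluations as in [1], together with one subgradient and one value of $h$. No Lipschitz constant, operator norm or vanishing parameter sequence is needed.

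**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\Delta=h(\bar x)-v_1$. The sequence generated by Algorithm 1 converges strongly to $\bar x$, and $v_n\uparrow h(\bar x)$. Moreover:*

*(i) $W_J(x)^2\le96\Delta/\sigma$ for every $J$. In particular, $\mathcal N_\varepsilon(x)\le96\Delta/(\sigma\varepsilon^2)$.*

*(ii) $\sum_{n\ge1}\Phi(x_n)\le2c_A^2\Delta/\sigma$.*

*(iii) $I_{n+1}\subset I_n\cup\{n+1\}$ and $|I_n|\le4+2\log_2n$.*

**Proof. Claim 1:** *We have $Q_n\le h$ on $\Omega$ for every $n$, and*

$$\frac\sigma2\|x_{n+1}-x_k\|^2\le v_{n+1}-v_k\le\tau_{n+1}-\tau_k\qquad\forall k\in I_n.\tag{5}$$

The function $Q_1$ is the strong convexity minorant of $h$ at $x_0$, so $Q_1\le h$. Suppose that $Q_1,\dots,Q_n\le h$ on $\Omega$. Then $G_n\le h$ on $\Omega$. Since $G_n$ is $\sigma$-strongly convex and $x_{n+1}$ minimizes it over $K(x_n)$, we have $Q_{n+1}\le G_n$ on $K(x_n)\supset\Omega$. This completes the induction.

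The first inequality in (5) says that $Q_k(x_{n+1})\le G_n(x_{n+1})$. Taking $k=n$ shows that $\{v_n\}$ is nondecreasing. The second inequality follows because the factor $2-1/n$ is increasing and at least $1$.

In particular, $v_n\le h(\bar x)$, the sequence $\{\tau_n\}$ is nondecreasing, and $0=\tau_1\le\tau_n\le2\Delta$.

**Claim 2:** *Statement (iii) holds.*

Suppose that $k_j(n+1)\le n$. By monotonicity, $\tau_n$ lies in the same dyadic interval of length $2^j$ as $\tau_{n+1}$. Hence $k_j(n+1)=k_j(n)\in I_n$, which proves the inclusion.

If $\tau_n=0$, then $I_n\subset\{1,n\}$. Otherwise $n\ge2$, and
$$\tau_n-\tau_{n-1}\ge\frac{v_n-v_1}{n(n-1)}\ge\frac{\tau_n}{2n^2}.$$
Thus $k_j(n)=n$ when $2^j\le\tau_n/(2n^2)$, and $k_j(n)=1$ when $2^j>\tau_n$. At most $2+2\log_2n$ other values of $j$ remain.

**Claim 3:** *For $n<m$,*

$$\|x_m-x_n\|^2\le\frac{48}{\sigma}(\tau_m-\tau_n).\tag{6}$$

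If $\tau_m=\tau_n$, then (5) applied to consecutive indices gives $x_m=x_n$. Otherwise choose $j$ with $2^{j-1}\le\tau_m-\tau_n<2^j$, and put $\varrho=(2^{j+1}/\sigma)^{1/2}$.

For any index $l$, either $k_j(l)=l$, or $k_j(l)\in I_{l-1}$ by Claim 2. Since $\tau_l-\tau_{k_j(l)}<2^j$, inequality (5) gives

$$\|x_l-x_{k_j(l)}\|\le\varrho.\tag{7}$$

The numbers $\tau_n$ and $\tau_m$ lie in the same dyadic interval of length $2^j$, or in adjacent ones. In the first case $k_j(n)=k_j(m)$, so $\|x_m-x_n\|\le2\varrho$.

In the second case put $l=k_j(m)$, so that $l>n$. Then $\tau_{l-1}$ lies in the same interval as $\tau_n$, and hence $k_j(n)=k_j(l-1)\in I_{l-1}$. Since $\tau_l-\tau_{k_j(n)}<2^{j+1}$, inequality (5) gives $\|x_l-x_{k_j(n)}\|\le\sqrt2\varrho$. Applying (7) to $n$ and to $m$, we obtain $\|x_m-x_n\|\le(2+\sqrt2)\varrho$.

In both cases (6) follows, because $(2+\sqrt2)^2<12$ and $\varrho^2\le4(\tau_m-\tau_n)/\sigma$.

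**Claim 4:** *The remaining statements hold.*

Summing (6) over the pairs (4) gives (i). Lemma 3(ii) and the first inequality in (5), with $k=n$, give (ii).

By Lemma 1, $x_n\to x_\infty$ for some $x_\infty$, and $x_\infty\in\Omega$ by Lemma 3(iii). The subgradients $\xi_n$ are bounded because $\{x_n\}$ converges. Therefore
$$h(\bar x)\ge v_{n+1}\ge\ell_n(x_{n+1})\ge h(x_n)-\|\xi_n\|\|x_{n+1}-x_n\|\longrightarrow h(x_\infty)\ge h(\bar x).$$
It follows that $x_\infty=\bar x$ and $v_n\uparrow h(\bar x)$. □

### 3.2. The Bilevel Variational Inequality

**Assumption 3.** The operator $F:H_1\to H_1$ is $\sigma$-strongly monotone and $L$-Lipschitz, with $0<\sigma<L$.

The excluded case $\sigma=L$ forces $F=\sigma(I-x^\circ)$, which Theorem 1 covers. Define

$$s=\frac2\pi\arcsin\frac\sigma L.\tag{8}$$

There is now no objective function whose increments could be summed. The next lemma replaces that argument. It weights the inequalities between all pairs of points by the coefficients of a fractional difference of order $s$, and estimates the sum by Fourier analysis. The use of a positive kernel together with a frequency-domain estimate is modelled on the multiplier method of Zames and Falb [24].

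**Lemma 4.** *Let Assumption 3 hold. Suppose that $z_1,\dots,z_J,w\in H_1$ satisfy*

$$\langle Fz_k,z_l-z_k\rangle\ge0\quad(k<l),\qquad\langle Fz_k,w-z_k\rangle\ge0\quad(1\le k\le J).\tag{9}$$

*Then $\|z_k-x^\circ\|\le(L/\sigma)\|w-x^\circ\|$ for every $k$, and*

$$\sum_{k=1}^{J-1}\|z_{k+1}-z_k\|^2\le\frac8{s^2}\,J^{1-s}\,\|w-x^\circ\|^2.\tag{10}$$

**Proof.** After a translation, we may assume that $x^\circ=0$. By (9),
$$\sigma\|z_k\|^2\le\langle Fz_k,z_k\rangle\le\langle Fz_k,w\rangle\le L\|z_k\|\|w\|.$$
This proves the first assertion.

Put $V=I-(\sigma/L^2)F$. Then $V0=0$, and $V$ is Lipschitz with constant
$$q=\sqrt{1-\sigma^2/L^2}=\cos(\pi s/2).$$
Set $z_k=0$ for all integers $k\notin[1,J]$. Define $u_k=Vz_k$ and $f_k=z_k-u_k=(\sigma/L^2)Fz_k$. These sequences have finite support, and the first display gives

$$0\le\langle f_k,z_k\rangle\le\|w\|^2.\tag{11}$$

Since $0<s<1$, the binomial series gives

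$$(1-\zeta)^s=\sum_{j\ge1}a_j(1-\zeta^j)\quad(|\zeta|\le1),\qquad a_j>0,\quad\sum_ja_j=1.\tag{12}$$

We estimate from both sides the quantity
$$S=\sum_{k\in\mathbb Z}\sum_{j\ge1}a_j\langle f_k,z_k-z_{k+j}\rangle.$$

*Upper estimate.* Only indices $1\le k\le J$ contribute. Terms with $k+j\le J$ are nonpositive by (9). For the other terms $z_{k+j}=0$, so (11) applies. Using $\min\{j,J\}\le2J(1-e^{-j/J})$ and (12), we obtain

$$S\le\|w\|^2\sum_ja_j\min\{j,J\}\le2J(1-e^{-1/J})^s\|w\|^2\le2J^{1-s}\|w\|^2.\tag{13}$$

*Lower estimate.* In the complexification of $H_1$, put $\hat z(\vartheta)=\sum_kz_ke^{-ik\vartheta}$, and define $\hat u$ in the same way. Integrals below are over $(0,2\pi)$ with respect to $d\vartheta/2\pi$. Let
$$\Psi(\vartheta)=(1-e^{i\vartheta})^s=\big(2\sin(\vartheta/2)\big)^se^{is(\vartheta-\pi)/2},\qquad[z]^2=\int|\Psi|\,\|\hat z\|^2.$$
By (12), Parseval's identity and the Cauchy–Schwarz inequality,

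$$S=\operatorname{Re}\int\Psi\,\langle\hat z,\hat z-\hat u\rangle\ge\int(\operatorname{Re}\Psi)\|\hat z\|^2-[z][u].\tag{14}$$

Next apply (12), with exponent $s/2$ and $\zeta=\cos\vartheta$, to $|\Psi(\vartheta)|=2^{s/2}(1-\cos\vartheta)^{s/2}$. Each power $\cos^j\vartheta$ is a convex combination of the functions $\cos l\vartheta$, $l\ge0$. Hence
$$|\Psi(\vartheta)|=\sum_{l\ge1}b_l|1-e^{il\vartheta}|^2\qquad\text{with }b_l\ge0.$$
Therefore
$$[z]^2=\sum_lb_l\sum_k\|z_{k+l}-z_k\|^2,$$
and the same formula holds for $u$. As $V$ is $q$-Lipschitz, this gives $[u]\le q[z]$. Thus (14) yields

$$S\ge\int\big(\operatorname{Re}\Psi-q|\Psi|\big)\|\hat z\|^2.\tag{15}$$

For $0\le t\le\pi/2$, concavity gives $\sin(st)\ge s\sin t$. Consequently,
$$\cos\frac{s(\pi-\vartheta)}2-\cos\frac{s\pi}2=2\sin\frac{s(2\pi-\vartheta)}4\,\sin\frac{s\vartheta}4\ge2s^2\cos\frac\vartheta4\sin\frac\vartheta4=s^2\sin\frac\vartheta2.$$
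Since $|\Psi(\vartheta)|\ge\sin(\vartheta/2)$, it follows that
$$\operatorname{Re}\Psi-q|\Psi|\ge s^2\sin^2(\vartheta/2)=\frac{s^2}4|1-e^{i\vartheta}|^2.$$
By (15) and Parseval's identity, $S\ge\frac{s^2}4\sum_k\|z_{k+1}-z_k\|^2$. Combining this with (13) proves (10). □

Suppose now that an infinite sequence $z=\{z_n\}$ satisfies (9). Applying Lemma 4 to the $2J$ points indexed by (4) gives

$$W_J(z)\le\frac4s\,\|w-x^\circ\|\,J^{(1-s)/2}.\tag{16}$$

The next algorithm is the viscosity shrinking projection scheme of Kimura and Nakajo [25], applied to the sets $K(x_n)$. Our contribution is its quantitative analysis.

---

**Algorithm 2:** Projected method with accumulated half-spaces.

**Initialization:** Choose $x_1\in H_1$ and $0<\gamma<2\sigma/L^2$. Set $C_0=H_1$ and $n=1$.

**Step 1.** Put $C_n=C_{n-1}\cap K(x_n)$.

**Step 2.** Compute $x_{n+1}=P_{C_n}(x_n-\gamma Fx_n)$.

**Step 3.** Set $n:=n+1$ and go to Step 1.

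---

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $\bar x$ solve (3), and put*
$$D=\frac{2\|x_1-x^\circ\|+12s^{-1}\|\bar x-x^\circ\|}{1-\mu}.$$
*The sequence generated by Algorithm 2 converges strongly to $\bar x$, and $W_J(x)\le DJ^{(1-s)/2}$ for every $J$. In particular,*
$$\mathcal N_\varepsilon(x)\le(D/\varepsilon)^{\pi/\arcsin(\sigma/L)}.$$

**Proof.** For $n\ge0$, let $z_n$ solve the variational inequality for $F$ on $C_n$. Thus $z_0=x^\circ$. The sets $C_n$ decrease and contain $\Omega$, so $\{z_n\}$ satisfies (9) with $w=\bar x$. Hence (16) holds.

Put $e_n=x_{n+1}-z_n$ and $\delta_0=\|e_0\|$. Put $\delta_n=\|z_n-z_{n-1}\|$ for $n\ge1$, and $\delta_n=0$ for $n<0$. The point $z_n$ is fixed by the contraction $P_{C_n}(I-\gamma F)$, so
$$\|e_n\|\le\mu\|x_n-z_n\|\le\mu(\|e_{n-1}\|+\delta_n)\qquad(n\ge1).$$
By induction, $\|e_n\|\le\sum_{j\ge0}\mu^j\delta_{n-j}$.

For any $J$ distinct indices, the Euclidean norm of the corresponding numbers $\delta_n$ is at most $\delta_0+W_J(z)$. Minkowski's inequality therefore gives, for distinct $l_1,\dots,l_J$,
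$$\Big(\sum_{k=1}^J\|e_{l_k}\|^2\Big)^{1/2}\le\frac{\delta_0+W_J(z)}{1-\mu}.$$
Apply this separately to the indices $n_k$ and $m_k$ in (4). We obtain
$$W_J(x)\le W_J(z)+W_J(e)\le\frac{2\delta_0+3W_J(z)}{1-\mu}\le DJ^{(1-s)/2}.$$

By Lemmas 1 and 3, $x_n\to x_\infty\in\Omega$. For $y\in\Omega\subset C_n$, the projection inequality gives
$$\langle x_{n+1}-x_n+\gamma Fx_n,\ y-x_{n+1}\rangle\ge0.$$
Passing to the limit shows that $x_\infty$ solves (3). □

### 3.3. Optimality of the Exponents

We consider instances with $N=M=1$, $A=I$ and $g_1=0$, in which $U=U_1$ is demiclosed and $(-1)$-demimetric. We call such a mapping $U$ *admissible*.

A *deterministic method* knows the upper level completely. At step $n$ it chooses a point $p_n$, receives $Up_n$, and outputs a point $x_n$. Its choices may depend arbitrarily on the answers already received. It is *convergent* if its outputs converge strongly to the solution for every admissible $U$.

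**Theorem 3.** *Let $0<\sigma\le L$ and define $s$ by (8). There are a separable Hilbert space and a $\sigma$-strongly monotone, $L$-Lipschitz linear operator $F$, equal to $\sigma I$ when $\sigma=L$, with the following property. For every convergent deterministic method:*

*(i) For each $0<\varepsilon\le1/2$, some admissible $U$ gives $\mathcal N_\varepsilon(x)\ge\lfloor(2\varepsilon)^{-2/s}\rfloor$.*

*(ii) For some admissible $U$, there are indices $n_0<n_1<\cdots$ such that $\sum_k\|x_{n_k}-x_{n_{k-1}}\|^p=\infty$ for every $0<p<2/s$.*

*(iii) For each $n$, some admissible $U$ gives $\|x_n-\bar x\|\ge1/2$.*

*All these instances have $x^\circ=0$ and $\|\bar x\|\le\sqrt2$.*

**Proof.** Regard $X=L^2((0,\infty);\mathbb C)$ as a real Hilbert space. Put $\varphi=(1-s)\pi/2$, so that $L\cos\varphi=\sigma$. On $H_1=X\times\mathbb R$, define
$$F(x',x'')=(Le^{i\varphi}x',\ \sigma x'').$$
This operator has the stated constants.

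**Claim 1:** *There is a curve $w:[0,1]\to X$ with $w(0)=0$ such that, for $t\le t'$,*

$$\|w(t')-w(t)\|^2=(t'-t)^s,\qquad\langle e^{i\varphi}w(t),\,w(t')-w(t)\rangle=0.\tag{17}$$

For $s=1$, take $w(t)=\mathbf 1_{(0,t)}$. For $s<1$, take
$$w(t)(y)=c\,(e^{ity}-1)\,y^{-(1+s)/2},\qquad c>0.$$
We use the classical integral
$$\int_0^\infty(1-e^{iuy})y^{-1-s}\,dy=\frac{\Gamma(1-s)}s\,u^se^{-i\pi s/2}\qquad(u\ge0).$$
Its real part gives the first identity in (17) for a suitable $c$. It also gives
$$\int_0^\infty\big(w(t')-w(t)\big)\overline{w(t)}\,dy=c^2\frac{\Gamma(1-s)}s\,e^{-i\pi s/2}\big(t'^s-t^s-(t'-t)^s\big).$$
Multiplied by $e^{-i\varphi}$, this number is purely imaginary. That proves the second identity.

Now fix $0=t_0\le t_1\le\cdots$ with $t_k\to1$. Put $w_k=w(t_k)$, and let $B_k$ be the closed convex hull of $\{w_l:l\ge k\}$. These sets decrease, contain $w(1)$, and lie in the unit ball. By (17), for any real $\zeta$ the solution of the variational inequality on $B_k\times\{\zeta\}$ is $(w_k,\zeta)$.

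We answer the method's queries as follows. Let $k(n)$ be a nondecreasing sequence of nonnegative integers, which may be chosen during the run, and let $E_0=[0,1]$. At step $n$, choose a nondegenerate closed interval $E_n\subset E_{n-1}$, of at most half the length, that does not contain the last coordinate of $p_n$. If $p_n$ has been queried before, repeat the earlier answer. Otherwise, answer with the projection of $p_n$ onto
$$\Omega_n=B_{k(n)}\times E_n.$$

**Claim 2:** *These answers are values of an admissible $U$ with $\operatorname{Fix}U=\bigcap_n\Omega_n$.*

Put $\Omega=\bigcap_n\Omega_n$, and define $U=P_\Omega$ at all points that are never queried. Every value $Ux$ is the projection of $x$ onto a closed convex set containing $\Omega$. Hence (2) holds with $\omega=-1$ for all $y\in\Omega$. No queried point is fixed or belongs to $\Omega$, so $\operatorname{Fix}U=\Omega$.

To prove demiclosedness, let $y_l\rightharpoonup y$ and $y_l-Uy_l\to0$. Then $Uy_l\rightharpoonup y$. If infinitely many $y_l$ are unqueried points, then $y\in\Omega$ by weak closedness. Otherwise the steps at which the $y_l$ were first queried tend to infinity, since each queried point has a positive residual. For each $n$, we then have $Uy_l\in\Omega_n$ for all large $l$. Again $y\in\Omega$.

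**Claim 3:** *Given $\eta_k>0$, there are an admissible $U$ and indices $n_0<n_1<\cdots$ such that the first components of the outputs satisfy $\|x'_{n_k}-w_k\|\le\eta_k$.*

Start with $k(1)=0$. After step $n$, increase $k$ by one if $\|x_n'-w_{k(n)}\|\le\eta_{k(n)}$, and otherwise leave it unchanged.

Suppose that $k(n)$ were eventually equal to some $k$. By Claim 2, the run would be a run on an admissible instance with $\Omega=B_k\times\{\zeta\}$ for some $\zeta\in[0,1]$. Convergence would give $x_n'\to w_k$ and force another increase. Thus $k(n)\to\infty$, and the claim follows from Claim 2.

For (i), put $J=\lfloor(2\varepsilon)^{-2/s}\rfloor$, $t_k=\min\{k/J,1\}$ and $\eta_k=\varepsilon/2$. By (17), $\|w_k-w_{k-1}\|\ge2\varepsilon$ for $1\le k\le J$. This gives $J$ fluctuations.

For (ii), take $t_k-t_{k-1}=\delta_k$, where $\delta_k$ is proportional to $1/(k\log^2(k+1))$ and $\sum_k\delta_k=1$. With $\eta_k=\delta_{k+1}^{s/2}/4$, we obtain $\|x_{n_k}-x_{n_{k-1}}\|\ge\delta_k^{s/2}/2$. The series $\sum_k\delta_k^{ps/2}$ diverges for $p<2/s$.

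For (iii), take $t_1=1$ and keep $k=0$ during the first $n$ steps. Afterwards, either keep $k=0$ or switch permanently to $k=1$. The two instances produce the same $x_n$, while their solutions have first components $0$ and $w(1)$, at distance $1$. □

**Remark 2.** The case $\sigma=L$ is problem (1) with $h=\frac\sigma2\|\cdot\|^2$. For $x_0=0$, Theorem 1 gives $\mathcal N_\varepsilon\le96\varepsilon^{-2}$ on these instances. Theorem 3 gives the lower bound $\lfloor\varepsilon^{-2}/4\rfloor$ for every convergent deterministic method.

## 4. Applications

### 4.1. Application to the Explicit Viscosity Iteration

If the lower level is nonexpansive, no stored half-spaces are needed. Suppose that every $U_i$ is nonexpansive and $A\ne0$. Choose positive weights $\zeta_i$ and $\delta_j$, each family summing to one. Choose also $0<\beta'<1$ and $0<\rho<2/\|A\|^2$, and put

$$T=\Big(I-\rho\sum_j\delta_jA^*R_jA\Big)\circ\Big(\sum_i\zeta_i\big((1-\beta')I+\beta'U_i\big)\Big).$$

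Both factors are averaged and fix $\Omega$. Hence $T$ is nonexpansive and $\operatorname{Fix}T=\Omega$ [18, Chapter 4]. With this $T$, iteration (18) below is the iteration of [1] with constant parameters and with the self-adaptive step replaced by $\rho$. This choice of $\rho$ requires a bound on $\|A\|$.

**Theorem 4.** *Let $T$ be nonexpansive with $\operatorname{Fix}T\neq\emptyset$. Let $F$ be $\sigma$-strongly monotone and $L$-Lipschitz, and let $\bar x$ solve its variational inequality on $\operatorname{Fix}T$. Put $s=1$ if $F$ is the gradient of a convex function, and otherwise define $s$ by (8). Let $0<\gamma<2\sigma/L^2$, $0<r<1$, $\alpha_n=(n+1)^{-r}$ and $\varepsilon_0\ge0$. Suppose that*

$$x_{n+1}=\alpha_n(y_n-\gamma Fy_n)+(1-\alpha_n)Ty_n,\qquad\|y_n-x_n\|\le\varepsilon_0n^{-2}.\tag{18}$$

*Then $x_n\to\bar x$, and*
$$W_J(x)\le CRJ^{(1-s)/2},\qquad\mathcal N_\varepsilon(x)\le(CR/\varepsilon)^{2/s},$$
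*where $R=\|x_1-x^\circ\|+\|\bar x-x^\circ\|+\varepsilon_0$, and $C$ depends only on $\sigma,L,\gamma,r$.*

The condition on $y_n$ allows $y_n=x_n+\theta_n(x_n-x_{n-1})$, with the safeguard of [1] and tolerance $\varepsilon_0n^{-2}$.

**Proof.** The constant $C$ may change from line to line. Put $V=I-\gamma F$ and $c=1-\mu$. The mapping $S_n=\alpha_nV+(1-\alpha_n)T$ is a contraction with constant $1-c\alpha_n$. Let $z_n$ be its fixed point.

**Claim 1:** *We have $W_J(z)\le CRJ^{(1-s)/2}$, $z_n\to\bar x$, and $\|z_{n+1}-z_n\|\le CR/n$.*

The fixed point equation reads $z_n-Tz_n=-t_nFz_n$, where $t_n=\gamma\alpha_n/(1-\alpha_n)$ decreases strictly to zero. Monotonicity of $I-T$ gives

$$\langle Fz_n,y-z_n\rangle\ge0\qquad\forall y\in\operatorname{Fix}T.\tag{19}$$

For $m>n$, it also gives $t_n\langle Fz_n,z_m-z_n\rangle\ge t_m\langle Fz_m,z_m-z_n\rangle$. By strong monotonicity,

$$(t_n-t_m)\langle Fz_n,z_m-z_n\rangle\ge\sigma t_m\|z_m-z_n\|^2.\tag{20}$$

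Thus (9) holds with $w=\bar x$. As at the start of the proof of Lemma 4, $\|z_n-x^\circ\|\le CR$, and hence $\|Fz_n\|\le CR$.

If $F$ is not a gradient, the bound on $W_J(z)$ is (16). If $F=\nabla h$, then (9) gives $h(z_m)-h(z_n)\ge\frac\sigma2\|z_m-z_n\|^2$ for $m>n$, and $h(z_n)\le h(\bar x)$. In that case
$$W_J(z)^2\le\frac2\sigma\big(h(\bar x)-h(x^\circ)\big)\le\frac L\sigma R^2.$$

By Lemma 1, $\{z_n\}$ converges. Its limit is fixed by $T$, and equals $\bar x$ by (19). Finally, $t_n/t_{n+1}-1\le C/n$, so (20) gives $\|z_{n+1}-z_n\|\le CR/n$.

**Claim 2:** *The error $e_n=x_n-z_n$ satisfies*

$$\|e_n\|\le CRn^{r-1},\qquad\|e_{n+1}-e_n\|\le CR/n.\tag{21}$$

Define $\tilde x_1=x_1$ and $\tilde x_{n+1}=S_n\tilde x_n$. Then
$$\|\tilde x_{n+1}-z_{n+1}\|\le(1-c\alpha_n)\|\tilde x_n-z_n\|+CR/n.$$
Lemma 2 gives $\|\tilde x_n-z_n\|\le CRn^{r-1}$. In particular, $\|V\tilde x_n-T\tilde x_n\|\le CR$, since $Vx^\circ=x^\circ$ and $T\bar x=\bar x$.

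Using $\alpha_{n+1}\ge\alpha_n/2$ and $\alpha_n-\alpha_{n+1}\le n^{-1-r}$, we obtain
$$\|\tilde x_{n+2}-\tilde x_{n+1}\|\le(1-c\alpha_n/2)\|\tilde x_{n+1}-\tilde x_n\|+CRn^{-1-r}.$$
Hence $\|\tilde x_{n+1}-\tilde x_n\|\le CR/n$ by Lemma 2.

Finally,
$$\|x_{n+1}-\tilde x_{n+1}\|\le(1-c\alpha_n)\|x_n-\tilde x_n\|+\varepsilon_0n^{-2},$$
so $\|x_n-\tilde x_n\|\le CRn^{r-2}\le CR/n$. These three estimates and Claim 1 prove (21).

**Claim 3:** *We have $W_J(e)\le CR$.*

Let $n<m$ and $l=\min\{m,2n\}$. By (21), the distance $\|e_m-e_n\|$ is at most $CRn^{r-1}$, and also at most $CR(l-n)/n$. Multiplying these bounds gives
$$\|e_m-e_n\|^2\le CR^2(l-n)n^{r-2}\le CR^2\sum_{k=n}^{m-1}k^{r-2}.$$
Since $r<1$, the series $\sum_kk^{r-2}$ converges. Summing over the pairs (4) proves the claim.

The theorem follows from $W_J(x)\le W_J(z)+W_J(e)$, $e_n\to0$, and Lemma 1. □

**Remark 3.** The exponent in Theorem 4 is sharp for iteration (18) with $y_n=x_n$. Work in $X$ with $F=Le^{i\varphi}I$, and take the points $w_k$ and sets $B_k$ from the proof of Theorem 3(i). For $0<c_l\le2^{-l-1}$, put
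$$T_k=I-\sum_{l=0}^kc_l(I-P_{B_l}).$$
This mapping is nonexpansive with fixed point set $B_k$, so its iterates converge to $w_k$. Choose $n_k>n_{k-1}$ with $\|x_{n_k}-w_k\|<\varepsilon/2$. Then choose $c_{k+1}$ so small that the strict inequalities at $n_0,\dots,n_k$ remain true for $T_{k+1}$. This is possible because each iterate depends continuously on $c_{k+1}$. The mapping $T_J$ yields at least $J=\lfloor(2\varepsilon)^{-2/s}\rfloor$ fluctuations.

### 4.2. Application to Feasibility, Inclusion and Equilibrium Constraints

The proofs use only two properties of $\operatorname{prox}_{\lambda g_j}$: it is firmly nonexpansive, and its fixed points form the $j$-th constraint set. Theorems 1, 2 and 4 therefore remain valid when it is replaced by a metric projection, the resolvent of a maximal monotone operator, or a firmly nonexpansive equilibrium resolvent. This covers the three problems in [1, Section 4.2].

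### 4.3. Application to Galerkin Approximations

Let $F$ satisfy Assumption 3, and let $X_1\subset X_2\subset\cdots$ be closed subspaces. Let $u_l\in X_l$ satisfy $\langle Fu_l,y\rangle=0$ for all $y\in X_l$. The reversed sequence $u_{l+J},\dots,u_l$ satisfies (9) with $w=u_l$. Lemma 4 gives
$$\sum_{k=l}^{l+J-1}\|u_{k+1}-u_k\|^2\le\frac8{s^2}(J+1)^{1-s}\|u_l-x^\circ\|^2.$$
Feischl [17] proved an estimate of this form for linear, uniformly inf-sup stable problems. The estimate above has an explicit exponent and applies to nonlinear strongly monotone operators without a potential.

## 5. Example

We show that the algorithm of [1] has no uniform fluctuation bound under the assumptions of that paper. We read its Step 3 with the relaxation $(1-\beta_n)I+\beta_nU_i$, as its proof requires.

Take $H_1=H_2=\mathbb R$, $A=I$, $g_j=0$ and $h(x)=x^2/2$. Let all the $U_i$ equal
$$Ux=x+\chi(x)(1-x),$$
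where $\chi:\mathbb R\to(0,1]$ has a positive infimum. This mapping is $(-1)$-demimetric and demiclosed, and $\Omega=\{1\}$.

Choose $\gamma=1$, $\theta_n=0$, $\beta_n=1/2$ and $x_1=1/2$. Let $\alpha_n\in(0,1)$ be any sequence with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. The algorithm becomes
$$x_{n+1}=(1-\alpha_n)\Big(x_n+\tfrac12\chi(x_n)(1-x_n)\Big)\in(0,1).$$

We assign $\chi(x_n)$ when $x_n$ is reached. The next iterate is strictly increasing in this value. Within any interval of allowed values, we can therefore make $x_{n+1}$ different from all earlier iterates. Alternate between two phases.

- Choose $\chi(x_n)\in(0,\alpha_n/4]$. Then $x_{n+1}\le(1-\alpha_n)x_n+\alpha_n/8$, so eventually $x_n\le1/4$.
- Choose $\chi(x_n)\in[1/2,1]$. Then $1-x_{n+1}\le\frac34(1-x_n)+\alpha_n$, so eventually $x_n\ge3/4$.

After $J+1$ phases, set $\chi=1$ at all remaining points. Only finitely many other values were assigned, so $\inf\chi>0$. The resulting instance satisfies the assumptions of [1] and has $\mathcal N_{1/2}(x)\ge J$, where $J$ is arbitrary.

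On every such instance, Algorithm 1 with $x_0=0$ and $\sigma=1$ has $\Delta=1/2$. It therefore satisfies $\mathcal N_\varepsilon(x)\le48\varepsilon^{-2}$ for all $\varepsilon>0$.

## 6. Conclusions

We have strengthened strong convergence for the bilevel problem of [1] to a uniform bound on the fluctuations of the iterates, without any error bound on the lower level. For deterministic methods in infinite dimension, the optimal exponent is $2$ for strongly convex optimization. It is $\pi/\arcsin(\sigma/L)$ for strongly monotone Lipschitz variational inequalities.

For general demimetric mappings, our methods solve a quadratic program at each step. It has $O(\log n)$ constraints for (1) and $n$ constraints for (3). We have not determined whether logarithmic memory suffices for (3) with one evaluation per iterate. We also leave open whether Theorem 4 extends to $\alpha_n=1/(n+1)$, and whether the $p$-variation in Lemma 1(ii) stays bounded at $p=2/s$ for Algorithm 2.
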